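# Sparse Recovery Over Continuous Dictionaries: Discretization Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

***Abstract*—The atomic norm for line spectral estimation from $p$ samples can be computed exactly with one semidefinite constraint of order $p+1$, or to relative accuracy $\epsilon$ with $O(p\epsilon^{-1/2})$ second-order cone constraints on a grid. We nearly determine the tradeoff between these extremes. Once $p\gtrsim\log(1/\epsilon)$, every formulation built from semidefinite blocks of order $b\ge2$, with arbitrary coefficients and auxiliary variables, needs $p\epsilon^{-1/(2b)}$ blocks up to logarithmic factors. An explicit discretization uses $O(p\epsilon^{-1/(2b-2)})$ blocks. Thus no formulation substantially beats discretization with blocks larger by one. For two-dimensional frequencies we show that even large Toeplitz blocks cannot avoid a power of $1/\epsilon$, however their frequency set is chosen.**

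## I. Introduction

Signals in spectral estimation, radar and array processing are sparse mixtures of atoms indexed by a continuous parameter. Atomic norm minimization [1] recovers them by solving a convex program whose dual has infinitely many constraints. Tang, Bhaskar and Recht [2] proved that keeping only the constraints on a grid gives a convergent approximation, and recommended this as a general method. For line spectra there is also an exact semidefinite program [3], [4], whose single large matrix constraint is expensive.

Convergence does not tell us whether a grid is an efficient description, and there is reason for doubt. A polygon needs about $\epsilon^{-1/2}$ sides to approximate a disc, but Ben-Tal and Nemirovski [5] showed that $O(\log(1/\epsilon))$ inequalities suffice with auxiliary variables. Bogomolov et al. [6] obtained a similar exponential saving for the real moment curve of any fixed degree. Could the grid of [2] also be compressed exponentially, using only small cones?

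The lower bounds we know of do not answer this. Those of Fawzi [7], Averkov [8] and Saunderson [9] concern exact representations. Such obstructions also apply to the real moment curve, which is easy to approximate. The approximate bounds of [10], [11] concern other convex sets and grow with the dimension at fixed accuracy, where a grid already has linear size.

We show that no such compression exists. If $N_b(p,\epsilon)$ is the least number of blocks of order $b$ that achieves accuracy $\epsilon$, then for $p\ge C\log(1/\epsilon)$,

$$\frac{p\,\epsilon^{-1/(2b)}}{(b+\log(p/\epsilon))^{C}}\ \le\ N_b(p,\epsilon)\ \le\ C\,p\,\epsilon^{-1/(2b-2)}.\tag{1}$$

The upper bound is a discretization that keeps Taylor coefficients at each grid point, an idea used at low order in continuous basis pursuit [12]. For fixed $p$, we show that a power of $1/\epsilon$ is still necessary whenever $b\le(p-1)/2$.

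In two dimensions the usual alternative to a grid is a Toeplitz program on an enlarged set of frequencies [13]. Sparse frequency sets can be exponentially more efficient than intervals on cyclic groups [14]. We prove that no choice gives such a saving on the two-dimensional torus. Rescaled polynomials that are not sums of squares were previously used to exclude exact semidefinite representations [15] and to bound the degree of certificates [16]. Our bound is on the number of frequencies, whatever their degree.

The proof of (1) starts from the factorization method of [17], [18]. As in the corruption bounds of [19], [10], we compare each block on two nearby distributions. The comparison uses the smoothing effect of the Radon transform, familiar from incidence geometry [20], together with Gaussian elimination along a random curve.

Section II defines the class of formulations. Section III proves (1), Section IV treats two dimensions, and Section V states what remains open.

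## II. Signal Model and Problem Setup

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The signal is a combination, with complex amplitudes, of atoms $a(\omega)=(e^{ik\omega})_{k=0}^{p-1}$, $\omega\in\mathbb T$. The unit ball of the dual atomic norm is

$$\mathcal D=\{z\in\mathbb C^p:\|f_z\|_\infty\le1\},\qquad f_z(\omega)=\sum_{k=0}^{p-1}z_ke^{ik\omega}.$$

The dual Basis Pursuit and LASSO problems in [2] maximize a concave function subject to $\Phi^*z\in\mathcal D$, where $\Phi$ is the sensing matrix.

A *formulation of order $b$ with $N$ blocks* is a set

$$Z=\{z:\ \exists y\in\mathbb R^m,\ (z,y)\in\mathcal L,\ M_l(z,y)\succeq0,\ 1\le l\le N\}.$$

Here $m$ is arbitrary, $\mathcal L$ is a real affine subspace, and each $M_l$ is a real affine map into the Hermitian $b\times b$ matrices. The formulation has *accuracy* $\epsilon$ if

$$\mathcal D\subset Z\subset(1+\epsilon)\mathcal D.$$

Replacing $\mathcal D$ by $Z$ then changes the value of every Basis Pursuit problem by a factor of at most $1+\epsilon$. We write $N_b(p,\epsilon)$ for the least possible $N$.

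The case $b=2$ contains linear and second-order cone programs, since a second-order cone of dimension $k$ splits into $O(k)$ blocks of order two. It includes the grid of [2], for which $O(p\epsilon^{-1/2})$ points suffice by Bernstein's inequality.

Throughout, $b\ge2$ and $0<\epsilon\le1/2$. The constants $c,C>0$, and those in $O(\cdot)$, are absolute unless stated otherwise. Vector norms are Euclidean, and $B\cdot v=\sum_iB_iv_i$. We use the following form of the factorization theorem [17], [18].

*Proposition 1:* Suppose a formulation of order $b$ with $N$ blocks has accuracy $\epsilon$. Then there are Borel maps $B_l,v_l$ into $\mathbb C^b$ such that, for $z\in\mathcal D$ and $\omega,\phi\in\mathbb T$,

$$1+\epsilon-\operatorname{Re}\big(e^{-i\phi}f_z(\omega)\big)=\sum_{l=0}^{b^2N}|B_l(z)\cdot v_l(\omega,\phi)|^2.\tag{2}$$

*Proof:* Restrict $(z,y)$ to the affine hull of the feasible set, and compress each $M_l$ to its range at a relative interior point. The resulting system is strictly feasible. The left side of (2) is affine in $z$ and nonnegative on $Z$. By conic duality it equals $q_0+\sum_l\operatorname{tr}(M_l(z,y)Q_l)$ on the feasible set, where $q_0\ge0$ and $Q_l\succeq0$ depend only on $(\omega,\phi)$.

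Choose a feasible $y$ for each $z$. All choices can be made semialgebraic in $z$ or in $(e^{i\omega},e^{i\phi})$, and hence Borel. Each trace is the sum of the squared moduli of the $b^2$ entries of $M_l^{1/2}Q_l^{1/2}$, and $q_0$ supplies one more term. ∎

## III. Size Bounds for Line Spectral Estimation

### A. Discretization of Higher Order

*Theorem 1:* $N_b(p,\epsilon)\le C\big(1+(p/b)\,\epsilon^{-1/(2b-2)}\big)$.

*Proof:* Set $r=b-1$, $\eta=\epsilon/20$ and $\rho=(r/e)\eta^{1/(2r)}$. Cover $\mathbb T$ by $\lceil\pi p/\rho\rceil$ cells $\{\omega_0+\rho t/p:|t|\le1\}$. On one cell write $f_z=\sum_kF_kt^k$. The $F_k$ are linear in $z$, and Bernstein's inequality gives $|F_k|\le\|f_z\|_\infty\rho^k/k!$. Since $\sum_{k\ge m}x^k/k!\le2(ex/m)^m$ for $0\le x\le m/e$,

$$\sum_{k\ge r}\frac{\rho^k}{k!}\le2\sqrt\eta,\qquad\sum_{k\ge2r}\frac{(2\rho)^k}{k!}\le2\eta.\tag{3}$$

Let $q=(F_0,\dots,F_{r-1})^T$, $s=(F_r,\dots,F_{2r-1})^T$ and $\mathbf e(t)=(1,\dots,t^{r-1})^T$. Write $q(t)=q\cdot\mathbf e(t)$ and $s(t)=s\cdot\mathbf e(t)$. Introduce Hermitian $r\times r$ variables $X_\pm$ and put

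$$R(t)=\sum_\pm\frac{1\pm t^r}{2}\,\mathbf e(t)^TX_\pm\mathbf e(t)=R_0(t)+R_1(t),$$

where $R_0$ collects the terms of degree less than $2r$. We require that:

1) $\begin{pmatrix}X_\pm&q\pm s\\(q\pm s)^*&1\end{pmatrix}\succeq0$;
2) $R_0\le1+11\eta$ on $[-1,1]$;
3) the coefficients of $R_1$ have $\ell_1$ norm at most $2\eta$.

By the Markov–Lukács theorem, 2) says that $1+11\eta-R_0=(1+t)\sigma_1+(1-t)\sigma_2$ for sums of squares $\sigma_i$ of degree at most $2r-2$. This takes two blocks. Condition 3) takes at most $2r-1$ scalar inequalities, which fit in two diagonal blocks. So each cell uses six blocks of order $b$.

The analysis rests on the identity

$$\sum_\pm\frac{1\pm t^r}{2}|q(t)\pm s(t)|^2=|q(t)+t^rs(t)|^2+(1-t^{2r})|s(t)|^2.\tag{4}$$

If the constraints hold on every cell, then $|q(t)+t^rs(t)|^2\le R(t)\le1+13\eta$. By (3), $\|f_z\|_\infty\le1+7\eta+2\eta\|f_z\|_\infty$, so $\|f_z\|_\infty\le1+\epsilon$.

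Conversely, let $z\in\mathcal D$ and take $X_\pm=(q\pm s)(q\pm s)^*$. Then (3) and (4) give $R\le(1+2\eta)^2+4\eta\le1+9\eta$. For $m\ge2r$, the coefficient of $t^m$ in $R$ comes only from $2t^r\operatorname{Re}(\overline{q(t)}s(t))$. Its modulus is at most $\sum_{k+l=m}|F_k||F_l|\le(2\rho)^m/m!$. This proves 3), and 2) follows. ∎

The construction uses only bounds on derivatives. It therefore applies to any one-parameter dictionary satisfying a Bernstein inequality.

### B. Dual Polynomials With Prescribed Phase

For the lower bound we use dual polynomials whose modulus is almost one on whole intervals. The left side of (2) is then $O(\epsilon)$ along a curve in the $(\omega,\phi)$ plane, and about $u^2$ at distance $u$ from it. We will show that one term of (2) can account for this increase only along a small part of a random curve.

Given $W\ge1$ and $0<\sigma\le1$, let $\gamma=(\gamma_1,\dots,\gamma_W)$ consist of independent copies of

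$$c_0+c_1t+\dots+c_{b-1}t^{b-1}.$$

The coefficients are independent, $c_0$ is uniform on $\mathbb T$, and the others are uniform on $[-\sigma,\sigma]$. We call the index $j$ of $\gamma_j$ a *window*. Put $n=\lfloor(p-1)/2\rfloor$.

*Lemma 1:* In each case below there are frequencies $\omega(j,t)$ and a continuous map $\gamma\mapsto z(\gamma)\in\mathcal D$ such that

$$\big|e^{-in\omega}f_{z(\gamma)}(\omega)-e^{i\gamma_j(t)}\big|\le\epsilon\quad\text{at }\omega=\omega(j,t),\ t\in[0,1].\tag{5}$$

1) If $p\ge C\log(1/\epsilon)$, we can take $\sigma=4^{-b}$ and $cp/\log(1/\epsilon)\le W\le p$.
2) If $b\le n$, we can take $W=1$ and $\sigma=c_p\,\epsilon^{(b-1)/(2n)}$, where $c_p>0$ depends only on $p$.

*Proof:* 1) Let $\ell=\lceil\log_2(1/\epsilon)\rceil+2$. Convolve the indicator of $[-1/2,3/2]$ with $\ell+1$ centered, normalized boxes of width $1/(\ell+1)$. The result $\chi$ takes values in $[0,1]$, equals one on $[0,1]$ and is supported in $[-1,2]$. It satisfies $|\chi^{(k)}|\le(C\ell)^k$ for $k\le\ell$.

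For complex $|t|\le3$ we have $|\gamma_j(t)-c_0|\le1$. Cauchy's estimate and Leibniz's rule give $|(\chi e^{i\gamma_j})^{(\ell)}|\le(C\ell)^\ell$.

Set $\omega(j,t)=2\pi(3j+t)/(3W)$, and define $F$ on $\mathbb T$ by $F(\omega(j,t))=\chi(t)e^{i\gamma_j(t)}$ for $-1\le t\le2$. Then $|F|\le1$ and $|F^{(\ell)}|\le(C_0\ell W)^\ell$ for an absolute $C_0$. Favard's theorem [21, Ch. 7] provides a trigonometric polynomial $T$ of degree at most $n$, obtained from $F$ by a fixed convolution, with

$$\|F-T\|_\infty\le\tfrac\pi2(n+1)^{-\ell}\|F^{(\ell)}\|_\infty.$$

For $W=\lfloor(n+1)/(2C_0\ell)\rfloor$ this error is at most $\epsilon/2$. Take $f_z=e^{in\omega}T/(1+\epsilon/2)$.

2) Let $\Gamma$ be a real polynomial of degree less than $n$, with $\Gamma(0)=0$ and coefficients bounded by $\sigma_0$. Let $T_1$ be the trigonometric polynomial of degree at most $n$ that agrees with $e^{i\Gamma}$ at zero through order $2n$. Put $s=\sin^{2n}(\omega/2)$.

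The trigonometric polynomial $|T_1|^2-1$ vanishes to order at least $2n$ at zero, and $T_1\to1$ as $\sigma_0\to0$. For $\sigma_0$ small in terms of $p$, it follows that $|T_1|^2\le1+s/4$ and $\operatorname{Re}T_1\ge1/2$ on $\mathbb T$. Hence $T=T_1-s/2$ satisfies $|T|\le1$ on $\mathbb T$, and $|T-e^{i\Gamma}|\le C_p\omega^{2n}$ for $|\omega|\le1$, with $C_p\ge1$.

Now take $\rho=(\epsilon/C_p)^{1/(2n)}$, $\omega(1,t)=\rho t$, $\Gamma(\rho t)=\gamma_1(t)-c_0$ and $f_z=e^{ic_0+in\omega}T$. Any $\sigma\le\sigma_0\rho^{b-1}$ is allowed. ∎

### C. The Contribution of One Block

Let $X=\{1,\dots,W\}\times[0,1]\times\mathbb T$. Let $\nu_j$ be the uniform probability measure on window $j$ of $X$, and $\nu=\sum_j\nu_j$. For a shift $u>0$ and $A\subset X$, define the lengths

$$\operatorname{on}_j(A)=|\{t:(j,t,\gamma_j(t))\in A\}|,\qquad\operatorname{off}_j(A)=|\{t:(j,t,\gamma_j(t)+u)\in A\}|.$$

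We write $\operatorname{on}$ and $\operatorname{off}$ for their sums over $j$. If $A$ does not depend on $\gamma$, then $\operatorname{on}_j(A)$ and $\operatorname{off}_j(A)$ have the same distribution, with mean $\nu_j(A)$. The difficulty is that our sets do depend on $\gamma$. In this subsection all sets and maps are Borel, and we assume:

A1: $L\ge b$ is an integer, $W\le2^L$, and $2^{-L}\le u\le1$.

A2: $g(\gamma,x)=B(\gamma)\cdot v(x)$ for $x\in X$, where $B$ and $v$ take values in $\mathbb C^b$, $\|B\|\le2^L$ and $\|v\|\le1$.

Put $A_\theta=\{x:|g(\gamma,x)|>\theta\}$ and $K=2\cdot3^b$. Our aim is to bound $\operatorname{off}(A_K)$ by $\operatorname{on}(A_1)$. We first treat sets that depend on only a few points of the curve.

*Lemma 2:* Fix $j$, a set $S\subset X$ and $0\le k\le b-2$, and suppose $u\le2^{-b}\sigma$. For $\mathbf t\in[0,1]^k$, let $A\subset S$ be a set determined by the points $(t_i,\gamma_j(t_i))$, $1\le i\le k$. Then

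$$\int_{[0,1]^k}\mathbb E\big(\operatorname{off}_j(A)-\operatorname{on}_j(A)\big)^2d\mathbf t\le L^{O(b)}\,\frac u\sigma\,\nu_j(S).$$

*Proof:* Fix $\mathbf t$. Put $w(t)=2^{-b}\sigma\prod_i(t-t_i)$ and $d(t)=u/w(t)$. Let $\zeta(t)$ be the fraction of phases $\phi$ with $(j,t,\phi)\in S$.

Draw $\tilde\gamma$ like $\gamma_j$, with $2\sigma$ in place of $\sigma$, and independently draw $(\alpha,\beta)$ uniformly from $[-1,1]^2$. The polynomial $w(t)(\alpha+\beta t)$ has degree at most $b-1$ and coefficients bounded by $\sigma$. So the law of $\gamma_j$ is at most $2^b$ times the law of $\tilde\gamma(t)+w(t)(\alpha+\beta t)$, and we compute under the latter. Given $\tilde\gamma$, the set $A$ does not depend on $(\alpha,\beta)$.

Let $E=\{t\in[0,1]:|d(t)|\le1\}$. Split $\operatorname{off}_j(A)-\operatorname{on}_j(A)=\Delta+\Delta'$ into the contributions of $E$ and of its complement. Since $|\Delta'|\le1$ and $A\subset S$, we have $\mathbb E\Delta'^2\le2\int_{E^c}\zeta$.

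For $t\in E$ and $|s|\le3$, let $G(t,s)$ indicate that $(j,t,\tilde\gamma(t)+w(t)s)\in A$, and let $G=0$ otherwise. With $H(t,s)=G(t,s+d(t))-G(t,s)$, we have $\Delta=\int_EH(t,\alpha+\beta t)\,dt$. Extend this formula to all real $\alpha,\beta$. Plancherel's theorem, first in $\alpha$ and then in $\beta$, gives

$$\iint\Delta^2\,d\alpha\,d\beta=\int_E\int\frac{|e^{2\pi i\xi d(t)}-1|^2}{|\xi|}|\hat G(t,\xi)|^2\,d\xi\,dt\le4\pi\int_E|d(t)|\int G(t,s)\,ds\,dt.$$

Here $\hat G$ is the Fourier transform in $s$. As $\tilde\gamma(t)$ is uniform on $\mathbb T$, $\mathbb EG(t,s)\le\zeta(t)$. The expectation in the lemma is therefore at most $C2^b\int\min(1,|d(t)|)\zeta(t)\,dt$.

Finally let $\tau=2^bu/\sigma\in[2^{-L},1]$. Then

$$\min(1,|d(t)|)\le\tau\prod_i\max(|t-t_i|,\tau)^{-1},$$

and the integral of the right side over $\mathbf t$ is at most $\tau(2+2L)^k$. ∎

Elimination will use one point of the curve for each dimension of $v$. The next lemma, in the spirit of [5], handles the last two dimensions without using any.

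*Lemma 3:* There is a family $\mathcal E$ of at most $54L^2$ subsets of $\mathbb C^2$ with the following property. If $B,y\in\mathbb C^2$ satisfy $\|B\|\le2^L$, $\|y\|\le1$ and $|B\cdot y|\ge1$, then $y$ lies in some $E\in\mathcal E$ such that $|B\cdot y'|\ge|B\cdot y|/14$ for all $y'\in E$.

*Proof:* Let $\Theta$ be the Hopf map from $\mathbb C^2\setminus\{0\}$ to the unit sphere of $\mathbb R^3$, and let $y_0=(-B_2,B_1)$. The formula for chordal distance reads

$$|B\cdot y|=\tfrac12\|B\|\,\|y\|\,\|\Theta(y)-\Theta(y_0)\|.$$

Take for $\mathcal E$ the sets

$$\{y':\ \lambda\le\|y'\|<2\lambda,\ \lfloor\Theta_i(y')/s\rfloor\equiv m \pmod 6\},$$

where $\lambda\in[2^{-L},1]$ and $s\in[2^{-L-1},1]$ are powers of two, $1\le i\le3$ and $0\le m\le5$.

Given $B$ and $y$, choose $i$ to maximize $\delta=|\Theta_i(y)-\Theta_i(y_0)|$. The hypotheses give $\|y\|\ge2^{-L}$ and $2^{-L}\le\delta\le2$. Choose $s$ with $2s\le\delta<4s$, and then $\lambda,m$ so that the set contains $y$. Every $y'$ in this set has $\|y'\|\ge\|y\|/2$ and

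$$|\Theta_i(y')-\Theta_i(y_0)|\ge s\ge\|\Theta(y)-\Theta(y_0)\|/7.\qquad∎$$

Given a fixed set $S\subset X$, call window $j$ *$\mu$-exceptional* if

$$\operatorname{off}_j(A_K\cap S)\ge\mu\quad\text{and}\quad\operatorname{on}_j(A_1)\le\frac{\mu}{800L^2}.$$

*Lemma 4:* There is an absolute constant $C_1\ge1$ such that, with $h=L^{C_1}(u/\sigma)^{1/b}$ and $h\le\mu\le1$, window $j$ is $\mu$-exceptional with probability at most $\nu_j(S)(h/\mu)^b$.

*Proof:* For $\mathbf t\in[0,1]^k$, call the points $x_i=(j,t_i,\gamma_j(t_i))$ *pivots*. Let $v^{(i)}(x)$ be the component of $v(x)$ orthogonal to $v(x_1),\dots,v(x_i)$, with $v^{(0)}=v$. For levels $\lambda_0,\dots,\lambda_k$ among the powers of two in $[2^{-L},1]$, put

$$G_k=\{x\in S:\|v^{(i)}(x)\|<2\lambda_i\text{ for all }i<k\},$$
$$H_k=\{x\in G_k:\lambda_k\le\|v^{(k)}(x)\|<2\lambda_k\}.$$

For $k<b-2$, the *test sets of depth $k$* are the sets $H_k$. For $k=b-2$ they are the sets $\{x\in G_k:v^{(k)}(x)\in E\}$ with $E\in\mathcal E$. Here we identify the orthogonal complement of the pivot vectors with $\mathbb C^2$ by Gram–Schmidt, and take the test set to be empty if those vectors are dependent. Define

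$$Y=\sum\int_{[0,1]^k}\big(\operatorname{off}_j(A)-\operatorname{on}_j(A)\big)^2d\mathbf t,$$

where the sum runs over the $L^{O(b)}$ choices of depth, levels and $E$, and $A$ is the corresponding test set. Test sets do not involve $B$, and $h\le1$ implies $u\le2^{-b}\sigma$. So Lemma 2 gives

$$\mathbb EY\le L^{O(b)}(u/\sigma)\,\nu_j(S).$$

Let $\eta=\mu/(200L^2)$. By Markov's inequality, it suffices to show that $Y\ge(\eta/4)^b$ whenever the window is $\mu$-exceptional.

Fix such a $\gamma$, so that $\operatorname{on}_j(A_1)\le\eta/4$. We recursively construct *admissible* tuples of depth $k\le b-2$. Each has independent pivot vectors and comes with levels $\lambda_0,\dots,\lambda_{k-1}$ such that

$$|B\cdot v(x)-B\cdot v^{(k)}(x)|\le3^k-1\ \text{ on }G_k,\qquad\operatorname{off}_j(A_K\cap G_k)\ge\mu-kL\eta.\tag{6}$$

The empty tuple is admissible, and $\mu-kL\eta\ge\mu/2$ at every depth. Call an admissible tuple *terminal* if one of its test sets has $\operatorname{off}_j(A)-\operatorname{on}_j(A)\ge\eta/2$.

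Consider a nonterminal tuple of depth $k<b-2$. On $A_K\cap G_k$ we have $|B\cdot v^{(k)}|\ge1$, so $2^{-L}\le\|v^{(k)}\|\le1$. Hence some level $\lambda_k$ gives $\operatorname{off}_j(H_k)\ge\eta$. Choose the largest. At most $L$ levels are larger, and each has $\operatorname{off}_j$ less than $\eta$, so the second part of (6) holds for $G_{k+1}$.

Since the tuple is not terminal, $\operatorname{on}_j(H_k\setminus A_1)\ge\eta/4$. We extend it by any $t_{k+1}$ with $x_{k+1}\in H_k\setminus A_1$. Then $\|v^{(k)}(x_{k+1})\|\ge\lambda_k$, and $|B\cdot v^{(k)}(x_{k+1})|\le3^k$ by (6). For $x\in G_{k+1}$,

$$v^{(k)}(x)=v^{(k+1)}(x)+\alpha\,v^{(k)}(x_{k+1})\quad\text{with }|\alpha|\le2.$$

The error in (6) thus grows by at most $2\cdot3^k$, and the extended tuple is admissible.

Every admissible tuple of depth $k=b-2$ is terminal. Indeed, $|B\cdot v^{(k)}|>17\cdot3^k$ on $A_K\cap G_k$. By Lemma 3, this set is covered by at most $54L^2$ test sets on which $|B\cdot v^{(k)}|>3^k$. By (6) they lie in $A_1$, so each has $\operatorname{on}_j\le\eta/4$. One of them has $\operatorname{off}_j\ge\mu/(108L^2)\ge\eta$.

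Let $a_k$ and $e_k$ be the measures of the admissible and the terminal tuples of depth $k$. We have shown that

$$a_0=1,\qquad a_{k+1}\ge\tfrac\eta4(a_k-e_k),\qquad a_{b-2}=e_{b-2}.$$

It follows that $\sum_k(4/\eta)^ke_k\ge1$. Therefore $Y\ge(\eta/2)^2\sum_ke_k\ge(\eta/4)^b$. ∎

We now combine the windows. The error term below does not grow with their number, which is the source of the factor $p$ in (1).

*Proposition 2:* Under Assumptions A1 and A2, for an absolute constant $C_2$,

$$\mathbb E\operatorname{off}(A_K)\le L^{C_2}\big(\mathbb E\operatorname{on}(A_1)+(u/\sigma)^{1/b}\big).$$

*Proof:* Take a 1-net of the ball of radius $2^L$ in $\mathbb C^b$ with $e^{O(L^2)}$ points. For each net point $\beta$ let $S_\beta=\{x:|\beta\cdot v(x)|>2\}$. For $\kappa\in\{h,1\}$, the sums

$$\sum_j\min(\operatorname{on}_j(S_\beta),\kappa),\qquad\sum_j\min(\operatorname{off}_j(S_\beta),\kappa)$$

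have a common mean $m$, and each has independent terms in $[0,\kappa]$. By Chernoff's bound, each lies in $[m/2-s\kappa,\ 2m+s\kappa]$ with probability at least $1-2e^{-s}$. With $s=CL^2$, this holds for all $\beta$ and both $\kappa$ outside an event of probability $4^{-L}$. That event contributes at most $W4^{-L}\le h$ to the expectation, and we work outside it.

Let $\beta$ be a net point nearest to $B(\gamma)$, so that $A_K\subset S_\beta\subset A_1$. Call a net point *light* if $\nu(S_\beta)<4s$. If $\beta$ is not light, the case $\kappa=1$ gives $\operatorname{off}(A_K)\le9\operatorname{on}(A_1)$.

Among the light points choose a basis $\beta_1,\beta_2,\dots$ of their span with maximal volume, and let $S=\bigcup_iS_{\beta_i}$. This set does not depend on $\gamma$, and $\nu(S)\le4bs$. By Cramer's rule, every light point is a combination of the $\beta_i$ with coefficients of modulus at most one. So if $\beta$ is light, then $|g|\le2b+1\le K$ outside $S$, that is, $A_K\subset S$.

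Suppose $\beta$ is light. By the case $\kappa=h$, the windows with $\operatorname{off}_j(A_K)<h$ contribute at most $4\operatorname{on}(A_1)+5sh$. Every other window has $\mu\le\operatorname{off}_j(A_K)<2\mu$ for some $\mu=2^ih\le1$ with $i\ge0$. Such a window either satisfies $\operatorname{off}_j(A_K)\le1600L^2\operatorname{on}_j(A_1)$ or is $\mu$-exceptional. By Lemma 4, the exceptional windows contribute in expectation at most

$$\sum_j\sum_{i\ge0}2^{i+1}h\,\nu_j(S)\,2^{-ib}\le4h\,\nu(S)\le16bsh.$$

Adding these contributions proves the claim. ∎

### D. The Lower Bound

*Theorem 2:* Let $L=b+\lceil\log_2(p/\epsilon)\rceil$ and $n=\lfloor(p-1)/2\rfloor$.

1) If $p\ge C\log(1/\epsilon)$, then $N_b(p,\epsilon)\ge L^{-C}\,p\,\epsilon^{-1/(2b)}$.
2) If $p$ is fixed and $2\le b\le n$, then as $\epsilon\to0$,
$$N_b(p,\epsilon)\ge\epsilon^{-\frac1{2b}\left(1-\frac{b-1}{n}\right)+o(1)}.$$

*Proof:* Let $N=N_b(p,\epsilon)$, $D=L^{C_2}$ and $u=4K\sqrt{D\epsilon}$. In part 2), $u\le1$ for small $\epsilon$. In part 1), if $u>1$ then $\epsilon^{-1/(2b)}\le L^{O(1)}$, and the claim follows from $b^2N\ge2p$. This last inequality holds because $Z$ is bounded and full-dimensional: a direction in $\mathcal L$ that changes no $M_l$ cannot change $z$. We may thus assume $u\le1$.

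Take $W$, $\sigma$ and $z(\gamma)$ from Lemma 1. For $x=(j,t,\phi)$, apply (2) at $z(\gamma)$, with frequency $\omega=\omega(j,t)$ and phase $\phi+n\omega$. By (5) we obtain $b^2N+1$ functions $g_l(\gamma,x)$, each of rank at most $b$, with

$$0\le\sum_l|g_l(\gamma,x)|^2-\big(1-\cos(\phi-\gamma_j(t))\big)\le2\epsilon.$$

Thus $\sum_l|g_l|^2$ is at most $2\epsilon$ on the curves, lies in $[u^2/4,u^2]$ on the shifted curves, and is at most $4$ everywhere.

Fix $g=g_l$. Choose an Auerbach basis, in the supremum norm, of the span of the functions $g(\gamma,\cdot)$. After rescaling by $\sqrt b$, it gives $g=B\cdot v$ with $\|v\|\le1$ and $\|B\|\le2b$. Hence $g/\theta$ satisfies A2 for every $\theta\ge\theta_0:=\epsilon/W$. Assumption A1 also holds.

Let $I_{\rm on}(g)=\mathbb E\sum_j\int_0^1|g(\gamma,(j,t,\gamma_j(t)))|^2dt$, and define $I_{\rm off}(g)$ with $\gamma_j+u$ in place of $\gamma_j$ in the point of evaluation. Applying Proposition 2 for $\theta\ge\theta_0$ gives

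$$\begin{aligned}I_{\rm off}(g)&=2K^2\int_0^{u/K}\theta\;\mathbb E\operatorname{off}\{|g|>K\theta\}\,d\theta\\&\le K^2\theta_0^2W+K^2D\,I_{\rm on}(g)+Du^2(u/\sigma)^{1/b}.\end{aligned}$$

The first term is at most $u^2\epsilon$, which is at most the last. Summing over $l$,

$$\frac{Wu^2}{4}\le2K^2D\epsilon W+2(b^2N+1)Du^2(u/\sigma)^{1/b}.$$

The first term on the right equals $Wu^2/8$. Since $K^{1/b}\le5$ and $b\le L$, we conclude that

$$N\ge L^{-O(1)}\,W\,(\sigma/\sqrt\epsilon)^{1/b}.$$

The two cases of Lemma 1 give the two assertions. ∎

Theorems 1 and 2 prove (1). For $b=2$, they show that the oversampling factor $\epsilon^{-1/2}$ of the grid in [2] cannot be reduced below its square root, up to logarithms, by any second-order cone program. For fixed $p$, a size polylogarithmic in $1/\epsilon$ requires blocks of order greater than $(p-1)/2$, about half the order of the exact program.

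## IV. Two-Dimensional Frequencies

In one dimension a large Toeplitz block removes the dependence on $\epsilon$ altogether. We now show that this fails in two. Let $f_z$ have frequencies in $\{0,\dots,p-1\}^2$, and define $\mathcal D$ as before. For a finite set $\Lambda\subset\mathbb Z^2$ put

$$Z_\Lambda=\{z:\ 1-|f_z|^2=\|F\|^2\text{ for a vector-valued }F\text{ with frequencies in }\Lambda\}\subset\mathcal D.$$

This is the certificate produced by the dual of a Toeplitz program indexed by $\Lambda$, as in [13]. We allow $\Lambda$ to be arbitrarily sparse and spread out.

*Theorem 3:* If $p\ge13$ and $\mathcal D\subset(1+\epsilon)Z_\Lambda$, then $|\Lambda|\ge c\,\epsilon^{-c}$.

*Proof:* Let $N=|\Lambda|$, which we may assume is at least two. Put $\delta=\epsilon^{1/24}$ and $\rho=\delta^3$. Choose a rotation $Q$ such that both coordinates of $Q\zeta$ have modulus at least $\|\zeta\|/N^2$, for every difference $\zeta$ of two points of $\Lambda$. Each pair excludes at most a fraction $2/N^2$ of all rotations, so $Q$ exists.

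The Motzkin polynomial

$$M_\delta(x,y)=x^2y^2(x^2+y^2-3\delta^2)+\delta^6$$

is nonnegative by the AM–GM inequality. The function $P(\omega)=\frac14M_{\rho\delta}(Q(\sin\omega_1,\sin\omega_2))$ takes values in $[0,1]$, so $e^{6i(\omega_1+\omega_2)}(1-P)=f_z$ for some $z\in\mathcal D$. By hypothesis, $1-(1-P)^2/(1+\epsilon)^2$ is a squared norm with frequencies in $\Lambda$.

Substitute $\omega=\rho Q^{-1}(x,y)$ and divide by $\rho^6/2$. We obtain a vector-valued $F$ with frequencies in $\Xi=\rho Q\Lambda$ such that

$$\|F\|^2=M_\delta+O(\delta^6)\ \text{ on }[-2,2]^2,\qquad\|F\|^2\le2\delta^{-18}\ \text{ on }\mathbb R^2.$$

Let $\Psi(x,y)=(\sin x\sin y/(xy))^k$ with $k=\lceil C\log(2/\delta)\rceil$. Its spectrum lies in $[-k,k]^2$. For large $C$, its decay gives, on all of $\mathbb R^2$,

$$\big|\,\|\Psi F\|^2-\Psi^2M_\delta\big|\le C\delta^6(1+|x|+|y|)^{-4}.\tag{7}$$

In particular $\|\Psi F\|\le C$, and $\Psi F$ has $L^2$ norm $O(\delta^3)$ on each axis.

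We next divide $\Psi F$ by $xy$, up to a small error. Join two points of $\Xi$ if they differ by at most $2k$ in some coordinate. By the choice of $Q$, each connected component $J$ has diameter at most $2kN^3$. Let $F_J$ be the part of $F$ with frequencies in $J$. On either axis, the functions $\Psi F_J$ have disjoint spectra, each of measure at most $2kN$. Plancherel's theorem and the Cauchy–Schwarz inequality then give $\|\Psi F_J\|\le C\sqrt{kN}\,\delta^3$ on both axes.

Pick $\xi_J\in J$ and set $G_J=e^{-i\xi_J\cdot(x,y)}\Psi F_J$. Its spectrum lies in $[-R,R]^2$ with $R=3kN^3$. So does the spectrum of the bounded function

$$U_J(x,y)=\int_0^1\!\!\int_0^1(\partial_1\partial_2G_J)(sx,s'y)\,ds\,ds'.$$

Moreover $xyU_J=G_J(x,y)-G_J(x,0)-G_J(0,y)+G_J(0,0)$. Hence $U=\sum_Je^{i\xi_J\cdot(x,y)}U_J$ satisfies $\|\Psi F-xyU\|\le(kN)^{O(1)}\delta^3$ everywhere. Define

$$H=\|U\|^2-\Psi^2\,(x^2+y^2-3\delta^2).$$

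By (7),

$$|x^2y^2H|\le(kN)^{O(1)}\delta^3\ \text{ on }\mathbb R^2,\qquad\text{while}\qquad H(0,0)\ge3\delta^2.\tag{8}$$

The function $H$ is bounded. For any $w\in\mathbb R^2$, the spectrum of $H\,\Psi(\cdot-w)$ lies in at most $N^2$ squares of side $6R$, with total area at most $V=36N^2R^2$. Fourier inversion gives $|H(w)|\le V\int|H|\,|\Psi(\cdot-w)|$. Split this integral according to whether $\min(|x|,|y|)\le\eta$, and use (8):

$$\|H\|_\infty\le CV\big(\eta\|H\|_\infty+\eta^{-4}(kN)^{O(1)}\delta^3\big).$$

Taking $\eta=1/(2CV)$ yields $3\delta^2\le\|H\|_\infty\le(kN)^{O(1)}\delta^3$. Since $k=O(\log(2/\delta))$, the theorem follows. ∎

## V. Conclusions

For line spectral estimation with small cones, the polynomial cost in $1/\epsilon$ of a grid is unavoidable. Up to logarithmic factors, arbitrary auxiliary variables and coefficients gain no more than raising the block order of a discretization by one. In two dimensions a polynomial cost persists for Toeplitz programs of every order and shape.

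Two gaps remain. The exponents $1/(2b)$ and $1/(2b-2)$ in (1) agree asymptotically in $b$, but we have not determined the exact exponent for any $b$. Theorem 3 uses the Fourier structure of the certificate, and we have not proved it for arbitrary semidefinite formulations.
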